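# Uniqueness and global convergence of force-only training in ATLAS

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural sampler ATLAS learns a Boltzmann distribution on the torus by regressing on the forces at its own samples. Its uniqueness theorem assumes that the sampler reproduces an entire path of marginals. Training, however, is stationary as soon as the last marginal is reproduced, and the theorem does not address convergence. Here we analyze the training map itself, with exact regression. Under an explicit condition on the schedules, we prove that any positive $C^2$ target is the only fixed point and attracts every initialization geometrically in total variation. The condition can be met at every constant noise level, with a schedule parameter polynomial in the dimension and the Lipschitz constant of the force, even when Langevin dynamics mixes exponentially slowly. We determine the worst-case number of rounds in this regime up to a constant factor. We also prove global convergence for every interpolant once the noise is strong enough. Some additional condition is necessary: under the hypotheses of the original theorem, training can have a continuum of spurious fixed points.

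## Introduction

Several recent diffusion samplers are trained without reference data [1–4]. Each round draws configurations from the current model, labels them with forces and refits the drift. With exact regression, a round is a map $\mathcal T$ from the law of one buffer to the law of the next. The target $p_*$ satisfies $\mathcal Tp_*=p_*$. To rely on the method, one needs to know that $\mathcal T$ has no other fixed point and that its iterates converge.

For ATLAS, Cheng et al. [1, Proposition 2] prove the following. Suppose that the force labels enter the drift, and that the sampler trained on $q$ reproduces the interpolant marginals of $q$ *at every time*. Then $q=p_*$. The regression depends only on $q$, however, so the weaker equation $\mathcal Tq=q$ already makes training stationary. The fixed-point theorem for Adjoint Sampling likewise assumes an extra consistency condition [2, Theorem C.3], and Blessing et al. [3] list uniqueness and convergence for bridge matching as open.

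Later work has obtained guarantees for other updates. Score-Calibrated Flow has a unique self-consistent velocity, for a deterministic flow with a Gaussian source [5]. Convergence has been proved for an importance-weighted iteration on discrete spaces [6] and for Newton Matching [7]. WASABI builds its update to follow Langevin dynamics to first order in a step size [8]. These results do not apply to the ATLAS round.

In this work, we prove uniqueness for the equation $\mathcal Tq=q$ and global geometric convergence, keeping the ATLAS loss unchanged. We use no convexity, warm start or importance weights. We also show that the hypotheses of [1] alone cannot give these conclusions.

## Results

### Overview

Let $p_*$ be a positive $C^2$ density on $\mathbb T^D=(\mathbb R/\mathbb Z)^D$, and write

$$F=\nabla\log p_*,\qquad L=\max\|\nabla F\|_{\rm op},\qquad H=\log(\max p_*/\min p_*)\le LD/8 .$$

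Thus $F$ is the force divided by $k_{\rm B}T$. A round is specified by a transport schedule $\alpha$, an interpolant width $\gamma$ and a noise level $\sigma>0$ (Methods). We call $A=\frac12\int_0^1\sigma^2dt$ its *noise budget*, and we denote the mixing time of Langevin dynamics for $p_*$ by $t_{\rm mix}$.

### Convergence without mixing within a round

Our main result, Proposition 3, depends on one explicit integral $\varepsilon$ of the schedules, defined in Eq. (5). If $\varepsilon\le1/50$, then every positive continuous initial density satisfies

$$\|\mathcal T^{n+2}q_0-p_*\|_1\le 6\cdot2^{-nA/(6\max\{t_{\rm mix},A\})},\qquad n\ge0. \tag{1}$$

In particular, $\mathcal Tq=q$ holds only for $q=p_*$.

The mixing time enters $\varepsilon$ only through its logarithm. This gives two ways to meet the condition with polynomial parameters (Proposition 4):

- **Early transport.** Keep any constant $\sigma>0$, and take $\gamma\equiv0$ and $\alpha(t)=1-(1-t)^k$ with $k$ large. For $A=1$, it suffices to take $k=\tilde O\big(\sqrt D(1+L)^{3/2}(1+H)(D+H)\big)$.
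- **Terminal correction.** Keep any schedules, including those used in [1], and end the generation of each buffer with a learned-score corrector [10] of polynomial duration.

A single round can therefore be far too short to cross an energy barrier. The difficulty is that its progress is then exponentially small, while every round restarts from the uniform prior. We show that the difference between a round and Langevin evolution is proportional to the current violation of the stationary Fokker–Planck equation. These differences can then be summed over all rounds.

The same argument shows that the rate has the right order. If $\gamma\equiv0$, $\varepsilon\le1/400$ and $A\le t_{\rm mix}/2$, then reaching $L^1$ error $1/4$ from the worst initial buffer takes $\Theta(t_{\rm mix}/A)$ rounds. This quantifies the insensitivity of score information to mode weights noted in [1, 11].

### Contraction under strong noise

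For any interpolant $(\alpha,\gamma)$, replacing $\sigma$ by $\lambda\sigma$ makes each round after the first multiply the $L^1$ error by at most $O(\lambda^{-2})$ (Proposition 5). The experiments in [1] use $\gamma\equiv0$ and $\dot\alpha\propto\sigma^2$. For that family, with no corrector,

$$\|\mathcal Tq-p_*\|_1\le\frac{11A_0}{A}\,\|q-p_*\|_1,\qquad A_0=\sqrt D\,\max\{1,L\}\,(2+\sqrt L)\max\{1,2t_{\rm mix}\}^2, \tag{2}$$

once $A$ exceeds an absolute constant times $A_0\log A_0$. That strong noise suppresses early drift errors within one sampling pass is known [12]. Here those errors are also proportional to the error of the buffer, which gives contraction across rounds.

### Spurious fixed points

For every continuous $\sigma>0$ and every dimension, there is a strictly increasing $C^1$ schedule $\alpha$ for which the round with $\gamma\equiv0$ and the uniform target has a continuum of smooth, nonuniform fixed points (Proposition 6). These schedules satisfy every hypothesis of [1, Proposition 2(i)]. There is no contradiction, because the intermediate marginals do not match. The buffer law and both regression heads are nevertheless exactly stationary.

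## Discussion

Whether force-only training identifies its target depends on where the noise is placed along the interpolant. At the same constant noise level, one transport schedule gives global convergence and another creates spurious equilibria. Refreshing only a fraction of the buffer leaves the fixed points unchanged, so the uniqueness results and the counterexample also apply to partial refresh.

Like the theorem in [1], our analysis assumes exact regression and exact integration on the full torus. It also requires $\sigma$ to be bounded away from zero. The thresholds are conservative, and we do not claim that the numerical settings of [1] meet them. For $\dot\alpha\propto\sigma^2$ with moderate noise and no corrector, uniqueness remains open.

## Methods

### The training round

The schedules $\alpha$ and $\gamma\ge0$ are continuous and piecewise $C^1$. The function $\alpha$ is nondecreasing, with $\alpha(0)=\gamma(0)=\gamma(1)=0$ and $\alpha(1)=1$. The noise $\sigma$ is piecewise continuous, bounded, and bounded away from zero. Put $\theta=1-\alpha$ and $c=\sigma^2/2-\gamma\dot\gamma$.

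For a positive continuous density $q$, draw $x_1\sim q$, $\Delta\sim{\rm Unif}[-\frac12,\frac12)^D$ and $z\sim\mathcal N(0,I)$ independently. The ATLAS interpolant and fitted drift are

$$x_t=x_1+\xi_t\ ({\rm mod}\ 1),\qquad \xi_t=-\theta\Delta+\gamma z,\qquad v^q_t(x)=\mathbb E_q[\dot\alpha\Delta+cF(x_1)\mid x_t=x].$$

Conditioning on $x_t=x$ reweights the law of $(\Delta,z)$ in proportion to $q(x-\xi_t)$. Let $p^q_t$ be the density of $x_t$. Let $\rho_t$ be the density of the solution of $dX_t=v^q_t(X_t)dt+\sigma dW_t$ with $X_0$ uniform. The round is $\mathcal Tq=\rho_1$.

### Langevin dynamics

Let $\mathcal L=\nabla^2+F\cdot\nabla$ and $P_s=e^{s\mathcal L}$, and let $S_s$ be the adjoint semigroup on measures. We write $\langle g,m\rangle=\int g\,dm$, and $\|m\|_1$ for the total variation norm. Other unmarked norms are supremum norms or the operator norms they induce.

The time $t_{\rm mix}$ is the least $s$ such that ${\rm osc}(P_sg)\le\frac12{\rm osc}(g)$ for all continuous $g$, where ${\rm osc}=\max-\min$. The budget remaining at time $t$ is $\tau(t)=\frac12\int_t^1\sigma^2$. The *duration* of a time interval means the budget spent in it.

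We use the following standard results.

**(F1) Density bounds [13].** If a measurable drift satisfies $|v|\le B_0\sigma^2/2$ on an interval of duration $s_0$, then the transition density over that interval is continuous. It lies in $[\Lambda^{-1},\Lambda]$, where $\Lambda$ depends only on $D,B_0,s_0$.

**(F2) Reverse Poincaré and Harnack inequalities** ([14, Theorems 4.7.2 and 5.6.1] and [15]). Let $a_s=L/(1-e^{-2Ls})$, interpreted as a limit when $L=0$, so that $a_s\le L+1/(2s)$. Then

$$|\nabla P_sg|^2\le a_sP_s(g^2),\qquad (P_sg(x))^2\le e^{a_s{\rm dist}(x,y)^2}P_s(g^2)(y).$$

These extend from smooth to $C^2$ potentials by mollification.

**(F3) Analyticity [16].** For $2\le p<\infty$, $P_s$ extends to an analytic contraction semigroup on $L^p(p_*)$ in the sector $|\arg s|<\pi/p$. Cauchy's estimate then gives $\|\mathcal LP_s\|_{L^p\to L^p}\le1/(s\sin(\pi/p))\le p/(2s)$.

**(F4) Spectral gap [17].** The gap of $-\mathcal L$ on $L^2(p_*)$ is at least $4\pi^2e^{-H}$.

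### The schedule condition

The torus has diameter $r=\sqrt D/2$. Since $F$ vanishes somewhere, $|F|\le Lr$, so $v^q$ is bounded uniformly in $q$. Applying (F1) to a final time interval gives a constant $\Lambda$ with $\Lambda^{-1}\le\mathcal Tq\le\Lambda$ for all $q$.

Let $\mathcal Q$ be the set of continuous densities obeying these bounds. When $\gamma\equiv0$, let $\mathcal Q$ instead contain all positive continuous densities. Define

$$w=\min\{r,\ r\theta+\Lambda^2\sqrt D\,\gamma\},\qquad \nu=\tfrac12\sigma^2w+r|\gamma\dot\gamma|,\qquad \bar u=r\dot\alpha+L\nu,$$

$$C(t)=\int_0^t\big(\tfrac12\sigma^2+|\gamma\dot\gamma|\big),\qquad \omega=\nu+C\bar u .$$

For $q\in\mathcal Q$, the mean of ${\rm dist}(x_t,x_1)$ is at most $w(t)$, conditionally on either $x_t$ or $x_1$. The deviation from the Langevin drift is

$$u^q_t:=v^q_t-\tfrac12\sigma^2F=\mathbb E_q\big[\dot\alpha\Delta+\tfrac12\sigma^2(F(x_1)-F(x_t))-\gamma\dot\gamma F(x_1)\,\big|\,x_t\big].$$

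The product $u^q_tp^q_t$ is linear in $q$. Conditioning on $x_t$ and on $x_1$, respectively, gives for $q,q'\in\mathcal Q$

$$\|u^q_t\|\le\bar u(t),\qquad \|u^q_tp^q_t-u^{q'}_tp^{q'}_t\|_1\le\bar u(t)\|q-q'\|_1. \tag{3}$$

Finally, set $t_\star=\max\{t_{\rm mix},A\}$ and

$$\Gamma(s)=\sqrt{L+1/s},\qquad R(s)=2+H+D\log(2+L+1/s),\qquad \ell=4+\log(t_\star/A), \tag{4}$$

$$\varepsilon=\ell\int_0^1\omega(t)\,\frac{\Gamma(\tau(t))\,R(\tau(t))}{\tau(t)}\,dt. \tag{5}$$

Both $\Gamma$ and $R$ are decreasing.

---

# Supplementary Information

## 1 Method details

### 1.1 Smoothing estimates for the Langevin semigroup

We need supremum-norm bounds that depend only polynomially on $H$. The interpolation argument used for $\mathcal LP_s$ is known; see [9, Section 3.2].

**Proposition 1 (Smoothing).** *For every $s>0$,*

$$\|\nabla P_s\|\le\sqrt{L+1/(2s)},\qquad \|\mathcal LP_{s/3}\|\le 3eR(s)/s. \tag{S1}$$

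*With $\chi(s)=2^{-s/(3t_\star)}$,*

$$\|\nabla P_s\|\le2\Gamma(s)\chi(s),\qquad \|\mathcal LP_s\|\le\frac{17R(s)}s\chi(s),\qquad \|\nabla\mathcal LP_s\|\le\frac{20\,\Gamma(s)R(s)}s\chi(s). \tag{S2}$$

*Moreover, $t_{\rm mix}\le1+R(1)e^H$.*

*Proof.* The first bound follows from (F2). Put $a=1+L+3/s$. The Harnack inequality gives

$$(P_{s/6}g(x))^2e^{-a\,{\rm dist}(x,y)^2}\le P_{s/6}(g^2)(y).$$

Integrate against $p_*(y)\ge e^{-H}$, keeping on the left only the cube of side $a^{-1/2}$ centered at $x$. This yields

$$\|P_{s/6}g\|^2\le e^{H+D/4}a^{D/2}\|g\|_{L^2(p_*)}^2\le e^{R(s)}\|g\|_{L^2(p_*)}^2. \tag{S3}$$

The last step uses $e^{1/2}(1+3b)\le(2+b)^2$ with $b=L+1/s$.

Applying (S3) to $|g|^{p/2}$ and using Jensen's inequality, we get $\|P_{s/6}g\|\le e^{R(s)/p}\|g\|_{L^p(p_*)}$ for $p\ge2$. Write $\mathcal LP_{s/3}=P_{s/6}\mathcal LP_{s/6}$ and apply (F3) with $p=R(s)$. This proves (S1).

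By the definition of $t_{\rm mix}$, there is a constant $\bar g$ such that $\tilde g=P_{s/3}g-\bar g$ satisfies $\|\tilde g\|\le2\chi(s)\|g\|$. Now

$$\nabla P_sg=\nabla P_{2s/3}\tilde g,\qquad \mathcal LP_sg=P_{s/3}(\mathcal LP_{s/3})\tilde g.$$

Hence (S2) follows from (S1), because $6e<17$ and $6e\sqrt{3/2}<20$.

Finally, (S3) and (F4) give ${\rm osc}(P_{1+s}g)\le\exp(R(1)/2-se^{-H})\,{\rm osc}(g)$. Take $s=R(1)e^H$. ∎

### 1.2 The error of one round

For a signed measure $q$, define the seminorm

$$\Phi(q)=\sup\{\langle\mathcal Lg,q\rangle:\ g\in C^2,\ \|g\|\le1\}.$$

It measures the violation of the stationary Fokker–Planck equation, and $\Phi(p_*)=0$. When $\Phi(q)$ is finite, there is a signed measure $f$ of total mass zero with $\langle\mathcal Lg,q\rangle=\langle g,f\rangle$ and $\|f\|_1=\Phi(q)$.

**Proposition 2 (Relative error).** *Let $q\in\mathcal Q$ with $\Phi(q)<\infty$. Then $\|\rho_t-p^q_t\|_1\le C(t)\Phi(q)$, and every continuous $g$ satisfies*

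$$|\langle g,\mathcal Tq-S_Aq\rangle|\le\Phi(q)\int_0^1\omega(t)\,\|\nabla P_{\tau(t)}g\|\,dt. \tag{S4}$$

*Proof.* Let $G_t=\frac12\sigma^2\nabla^2+v^q_t\cdot\nabla$ be the generator of the sampler, and put $Q_tg(x)=\mathbb Eg(x+\xi_t)$. For $g\in C^2$, Gaussian integration by parts and the definition of $v^q$ give

$$\tfrac d{dt}\langle g,p^q_t\rangle=\mathbb E\big[\dot\alpha\Delta\cdot\nabla g(x_t)+\gamma\dot\gamma\nabla^2g(x_t)\big],$$

$$\langle G_tg,p^q_t\rangle=\mathbb E\big[\dot\alpha\Delta\cdot\nabla g(x_t)+\tfrac12\sigma^2\nabla^2g(x_t)+cF(x_1)\cdot\nabla g(x_t)\big].$$

The second expression exceeds the first by $c\langle\mathcal LQ_tg,q\rangle=c\langle Q_tg,f\rangle$. Thus $m_t=\rho_t-p^q_t$ solves

$$\tfrac d{dt}\langle g,m_t\rangle=\langle G_tg,m_t\rangle+c\langle Q_tg,f\rangle,\qquad m_0=0. \tag{S5}$$

Solutions with bounded total variation norm are unique. Indeed, testing the difference $d_t$ of two solutions against the heat flow gives $\|d_t\|_1\le{\rm const}\int_0^t(t-t')^{-1/2}\|d_{t'}\|_1dt'$, which forces $d=0$.

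Let $\Pi_{t',t}$ be the Markov transition of the sampler, acting on measures. By Itô's formula and uniqueness,

$$m_t=\int_0^tc(t')\,\Pi_{t',t}Q_{t'}^*f\,dt'.$$

Markov kernels do not increase total variation, so $\|m_t\|_1\le C(t)\Phi(q)$. This step does not use $q\in\mathcal Q$. In particular, the sampler trained on $p_*$ has marginals $p_t^{p_*}$, and $p_*=\mathcal Tp_*\in\mathcal Q$.

For smooth $g$, test (S5) against $g_t=P_{\tau(t)}g$, which satisfies $(\partial_t+G_t)g_t=u^q_t\cdot\nabla g_t$. Subtract the identity $\langle g,S_Aq-q\rangle=\int_0^1\frac12\sigma^2\langle g_t,f\rangle dt$. Since $m_1=\mathcal Tq-q$, we obtain

$$\langle g,\mathcal Tq-S_Aq\rangle=\int_0^1\Big[\langle u^q_t\cdot\nabla g_t,m_t\rangle+\tfrac12\sigma^2\langle Q_tg_t-g_t,f\rangle-\gamma\dot\gamma\langle Q_tg_t,f\rangle\Big]dt.$$

The three terms are bounded by $\Phi(q)\|\nabla g_t\|$ times $C\bar u$, $\frac12\sigma^2w$ and $r|\gamma\dot\gamma|$, respectively. The last bound uses that $f$ has mass zero. This proves (S4) for smooth $g$. Uniform approximation extends it to continuous $g$, because $\omega$ is bounded and $\|\nabla P_{\tau(t)}\|$ is integrable. ∎

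### 1.3 Uniqueness and global convergence

**Proposition 3 (Main result).** *Suppose $\varepsilon\le1/50$, and put $\zeta=2^{A/(6t_\star)}$.*

*(i) If $q\in\mathcal Q$ and $\Phi(q)\le17R(A)/A$, then for all $n\ge0$,*

$$\|\mathcal T^nq-S_{nA}q\|_1\le77\varepsilon\,\zeta^{-n}.$$

*(ii) Every positive continuous density $q_0$ satisfies $\|\mathcal T^{n+2}q_0-p_*\|_1\le6\zeta^{-n}$ for all $n\ge0$. Hence $p_*$ is the unique fixed point of $\mathcal T$.*

*(iii) If $\gamma\equiv0$, $\varepsilon\le1/400$ and $(n+1)A<t_{\rm mix}$, then some positive continuous density $q$ satisfies $\|\mathcal T^nq-p_*\|_1>1/4$.*

*Proof.* *(i)* We first bound the total effect of one error on all later values of $\Phi$. Note that $1<\zeta\le2^{1/6}$ and $\chi(jA)=\zeta^{-2j}$. Using $\zeta-1\ge\log\zeta$,

$$1+\sum_{j\ge1}\frac{\zeta^{-j}}j=1+\log\frac\zeta{\zeta-1}\le1+\log\Big(1+\frac{6t_\star}{A\log2}\Big)\le\ell. \tag{S6}$$

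Define $\kappa_j=\int_0^1\omega\,\|\nabla\mathcal LP_{\tau+jA}\|\,dt$. Since $\tau\le A$, we have $\tau+jA\ge(j+1)\tau$. Equations (5), (S2) and (S6) therefore give

$$\kappa_j\le\frac{20\varepsilon}{\ell}\,\frac{\zeta^{-2j}}{j+1},\qquad \sum_{j\ge0}\zeta^{j+1}\kappa_j\le20\zeta\varepsilon\le\frac12. \tag{S7}$$

Put $q_n=\mathcal T^nq$, $\varphi_n=\Phi(q_n)$ and $e_n=q_{n+1}-S_Aq_n$. Telescoping yields

$$q_n=S_{nA}q+\sum_{k<n}S_{(n-1-k)A}\,e_k. \tag{S8}$$

Applying (S4) to the test function $P_{jA}\mathcal Lg$ shows that $\Phi(S_{jA}e_k)\le\kappa_j\varphi_k$ whenever $\varphi_k$ is finite. By induction every $\varphi_n$ is finite, and for $n\ge1$,

$$\varphi_n\le\frac{17R(A)}{nA}\zeta^{-2n}+\sum_{k<n}\kappa_{n-1-k}\,\varphi_k.$$

Multiply by $\zeta^n$, sum over $1\le n\le N$, and add the assumed bound on $\varphi_0$. By (S6) and (S7), the partial sum $\Sigma_N=\sum_{n\le N}\zeta^n\varphi_n$ satisfies $\Sigma_N\le17R(A)\ell/A+\Sigma_N/2$. Hence

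$$\sum_{n\ge0}\zeta^n\varphi_n\le34R(A)\ell/A. \tag{S9}$$

We now return to total variation. Since $R(\tau)/\tau\ge R(A)/A$, equations (S4), (S2) and (5) give

$$\|S_{jA}e_k\|_1\le2\zeta^{-j}\varphi_k\int_0^1\omega\,\Gamma(\tau)\,dt\le2\zeta^{-j}\varphi_k\,\frac{A\varepsilon}{R(A)\ell}.$$

Substituting into (S8) and using (S9),

$$\|q_n-S_{nA}q\|_1\le68\varepsilon\,\zeta^{1-n}\le77\varepsilon\,\zeta^{-n}.$$

*(ii)* We claim that $\Phi(\mathcal Tq)\le17R(A)/A$ for every $q\in\mathcal Q$, whether or not $\Phi(q)$ is finite. Choose $t_0$ with $\tau(t_0)=A/3$. Itô's formula, extended to the continuous terminal function $\mathcal Lg$ by approximation as above, gives

$$\langle\mathcal Lg,\mathcal Tq\rangle=\langle\mathcal LP_{A/3}g,\rho_{t_0}\rangle+\int_{t_0}^1\langle u^q_t\cdot\nabla\mathcal LP_{\tau}g,\rho_t\rangle dt.$$

For $t\ge t_0$ we have $C(t)\ge2A/3$, so $\bar u\le3\omega/(2A)$. By (S1) and (S7),

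$$\Phi(\mathcal Tq)\le\frac{3eR(A)}A+\frac{3\kappa_0}{2A}\le\frac{17R(A)}A.$$

Since $\mathcal Tq_0\in\mathcal Q$, part (i) applies to $q=\mathcal T^2q_0$. The definition of $t_{\rm mix}$ also gives $\|S_{nA}q-p_*\|_1\le4\cdot2^{-nA/t_\star}\le4\zeta^{-n}$. The result follows from $4+77/50<6$.

*(iii)* Put $s=(n+1)A<t_{\rm mix}$. There are points $x,y$ with $\|S_s\delta_x-S_s\delta_y\|_1>1$. For one of them, say $x$, we have $\|S_s\delta_x-p_*\|_1>1/2$. The density $q=S_A\delta_x$ belongs to $\mathcal Q$ by (F1), and $\Phi(q)\le17R(A)/A$ by (S2). Part (i) gives $\|\mathcal T^nq-p_*\|_1>1/2-77/400>1/4$. ∎

### 1.4 Schedules that satisfy the condition

At $t=1$ the fitted score equals $F$. A terminal corrector is therefore a final time interval on which $\alpha\equiv1$ and $\gamma\equiv0$. After rescaling time to $[0,1]$, it belongs to our class of schedules. Time reparametrization, with $\sigma^2dt$ preserved, changes neither $\mathcal T$ nor $\varepsilon$.

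**Proposition 4 (Polynomial thresholds).**

*(i) Let $\sigma$ be constant, $\gamma\equiv0$ and $\alpha(t)=1-(1-t)^k$ with $k\ge6$. Then*

$$\varepsilon\le\frac{\sqrt D\,(3+LA)\,\Gamma(A)R(A)\,\ell}{k}.$$

*(ii) Take any schedules, put $C_1=C(1)$, and append a terminal corrector of duration $A_c\ge1$. The resulting round has*

$$\varepsilon\le\frac{rC_1(2+LC_1)\,\Gamma(1)R(1)\,\ell}{A_c}.$$

*In both cases $\ell\le4+\log\max\{1,(1+R(1)e^H)/A\}$, where $A$ is the total budget of the round.*

*Proof.* *(i)* With $y=1-t$, we have $\tau=Ay$, $C=A(1-y)$ and $w=ry^k$. Therefore

$$\omega\le Ar\big[(1+LA)y^k+k(1-y)y^{k-1}\big].$$

Also $\Gamma(Ay)\le\Gamma(A)y^{-1/2}$. Since $D\le R(A)/\log2$,

$$R(Ay)\le R(A)+D\log(1/y)\le R(A)y^{-3/2}.$$

Integrating in (5) gives

$$\varepsilon\le\ell\,r\,\Gamma(A)R(A)\Big[\frac{1+LA}{k-2}+\frac k{(k-2)(k-3)}\Big].$$

For $k\ge6$, the bracket is at most $\frac32(3+LA)/k$.

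*(ii)* During the corrector, $\omega=0$. Before it, $\tau\ge A_c\ge1$ and $C\le C_1$. Since $w\le r$, we have $\int\nu\le rC_1$ and $\int\bar u\le r+LrC_1$. Thus $\int\omega\le rC_1(2+LC_1)$, and the claim follows from (5).

The bound on $\ell$ follows from Proposition 1. ∎

### 1.5 The strong-noise regime

**Proposition 5 (Contraction toward the target).** *Suppose that $\bar u\le B(1+\tau)\sigma^2/2$ on $[0,1]$ for some $B>0$. Put*

$$h=\max\{1,2t_{\rm mix}\},\qquad N=\lceil A/h\rceil,\qquad \delta=2B(2+\sqrt L)h^2,\qquad J=\lfloor1/(5\delta)\rfloor.$$

*If $\delta\le1/5$, then every $q\in\mathcal Q$ satisfies*

$$\|\mathcal Tq-p_*\|_1\le\delta\,(10+3N^32^{-J})\,\|q-p_*\|_1. \tag{S10}$$

*For any fixed schedules, replacing $\sigma$ by $\lambda\sigma$ makes this factor $O(\lambda^{-2})$ as $\lambda\to\infty$. For all large $\lambda$, the target is therefore the unique fixed point and attracts every initialization geometrically. For $\gamma\equiv0$ and $\alpha=1-\tau/A$, Eq. (2) holds.*

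*Proof.* Write $y=\|q-p_*\|_1$, and let $p^*_t$ and $u^*_t$ correspond to $p_*$. We have

$$(u^q_t-u^*_t)p^*_t=u^q_t(p^*_t-p^q_t)+(u^q_tp^q_t-u^*_tp^*_t),$$

so (3) gives $\|(u^q_t-u^*_t)p^*_t\|_1\le2\bar uy$.

*One interval.* Let $[t_1,t_2]$ have duration $h'$, and suppose $\bar u\le U\sigma^2/2$ on it. Run the sampler trained on $q$ from any law at $t_1$, and let $d_t$ be its law minus $p^*_t$. Recall that $p^*_t$ is the law of the sampler trained on $p_*$. Duhamel's formula gives

$$d_t=S_{\tau(t_1)-\tau(t)}d_{t_1}-\int_{t_1}^tS_{\tau(t')-\tau(t)}\nabla\cdot\big[u^q_{t'}d_{t'}+(u^q_{t'}-u^*_{t'})p^*_{t'}\big]dt'.$$

By (S1), the integral has norm at most $\iota(\sup_t\|d_t\|_1+2y)$, where $\iota=U(\sqrt Lh'+\sqrt{2h'})$. If $\iota<1$, this first gives $\sup_t\|d_t\|_1+2y\le(\|d_{t_1}\|_1+2y)/(1-\iota)$, and then

$$\|d_{t_2}\|_1\le\|S_{h'}d_{t_1}\|_1+\frac\iota{1-\iota}\big(\|d_{t_1}\|_1+2y\big). \tag{S11}$$

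*A bound at all times.* Split $[0,t]$ into at most $N^3$ intervals of duration at most $h/N^2$. We may take $U=2BNh$ on each, so $\iota\le\delta$. Starting an interval from $p^*_{t_1}$ produces an error at most $2\delta y/(1-\delta)\le3\delta y$. Later Markov transitions do not increase this error. Summing over the intervals,

$$\|\rho_t-p^*_t\|_1\le3N^3\delta y.$$

*The final intervals.* Let $E_j=\|\rho_t-p^*_t\|_1$ at the time when $\tau=\min\{jh,A\}$. For $j<J$, on the interval where $jh\le\tau\le(j+1)h$ we may take $U=2B(j+1)h$. Then $\iota\le(j+1)\delta\le1/5$. The operator $S_h$ contracts measures of mass zero by a factor $1/4$, so (S11) gives

$$E_j\le\tfrac12E_{j+1}+\tfrac52(j+1)\delta y.$$

This also holds if the interval is cut short at $t=0$, because then $E_{j+1}=0$. Iterating yields $E_0\le2^{-J}E_J+10\delta y$, which proves (S10).

*Increasing the noise.* For $\lambda\ge1$, the ratio $|v^q|/(\lambda\sigma)^2$ is bounded uniformly in $\lambda$ and $q$. Applying (F1) on a final interval of fixed duration, we can choose $\Lambda$ independently of $\lambda$. The schedules $\alpha,\gamma$ are Lipschitz, so $w=O(1-t)=O(\tau/\lambda^2)$, where $\tau$ now refers to $\lambda\sigma$. Hence

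$$\frac{2\bar u}{(\lambda\sigma)^2}=\frac{2r(\dot\alpha+L|\gamma\dot\gamma|)}{(\lambda\sigma)^2}+Lw\le\frac{\rm const}{\lambda^2}(1+\tau).$$

We may thus take $\delta={\rm const}\cdot\lambda^{-2}$. Since $N=O(\lambda^2)$, the term $N^32^{-J}$ tends to zero.

If $\gamma\equiv0$ and $\alpha=1-\tau/A$, then $2\bar u/\sigma^2=r(1+L\tau)/A$. Taking $B=r\max\{1,L\}/A$ gives $\delta=A_0/A$. Here $A_0\ge2$ and $N\le A+1$. So $3N^32^{-J}\le1$ and $11\delta<1$ once $A/(A_0\log A_0)$ exceeds an absolute constant. ∎

### 1.6 Failure of uniqueness for general schedules

We use two facts from Leray–Schauder theory [18, Chapter 2]. First, if a compact continuous map $\Psi$ sends the closure of a bounded open convex set into that set, then $I-\Psi$ has degree $1$ there. Second, suppose that $\Psi$ is differentiable at a fixed point and that $1$ is not an eigenvalue of its derivative. Then the fixed point is isolated and has index $(-1)^m$, where $m$ counts the real eigenvalues above $1$ with algebraic multiplicity.

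**Proposition 6 (Spurious fixed points).** *Let $p_*\equiv1$ and $\gamma\equiv0$, and let $\sigma$ be continuous and positive on $[0,1]$. There is a $C^1$ schedule $\alpha$ with $\dot\alpha>0$ for which $\mathcal T$ has a continuum of smooth, positive, nonuniform fixed points.*

*Proof.* It suffices to take $D=1$. Indeed, if $q$ depends on one coordinate, the other coordinates have zero drift and remain uniform and independent.

*Regularity of the round.* Here $P_s$ is the heat semigroup and $v^q_t=\dot\alpha b_t$, where

$$b_t(x)=\frac{\mathbb E[\Delta\,q(x+\theta\Delta)]}{\mathbb E[q(x+\theta\Delta)]},\qquad \rho_t=1-\int_0^t\dot\alpha(t')\,\partial_xP_{\tau(t')-\tau(t)}(b_{t'}\rho_{t'})\,dt'. \tag{S12}$$

We have $|b|\le1/2$ and $\|\partial_xP_s\|=O(s^{-1/2})$. The singular Gronwall inequality shows that $\rho$ is bounded uniformly in $q$ and is Lipschitz in $b$ for the supremum norm. Thus $\mathcal T$ is continuous on densities with values in $[1/(2\Lambda),2\Lambda]$.

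For $m=0,\frac12,1,\dots$, the operator $\partial_xP_s$ maps $C^m$ to $C^{m+1/2}$ with norm $O(s^{-3/4})$. The case $m=0$ shows that $\mathcal T$ is compact. Since $q\in C^m$ implies $b_t\in C^m$ uniformly in $t$, induction in (S12) also shows that every fixed point is smooth.

*The derivative at the target.* For $q=1+\psi$, we have $b_t=\mathbb E[\Delta\psi(\cdot+\theta\Delta)]+O(\|\psi\|^2)$ and $\rho_t=1+O(\|\psi\|)$. By (S12), $\mathcal T$ is Fréchet differentiable at $1$.

Write ${\rm sinc}\,a=(\sin a)/a$. For $\psi=e^{2\pi inx}$,

$$\partial_x\mathbb E[\Delta\psi(x+\theta\Delta)]=\partial_\theta[{\rm sinc}(\pi n\theta)]\,\psi(x).$$

The derivative is therefore a Fourier multiplier. Using $\dot\alpha=-\dot\theta$ and integrating by parts, its value at frequency $n\ge1$ is

$$\mu_n(\alpha)=1-\int_0^12\pi^2n^2\sigma^2e^{-4\pi^2n^2\tau}\,{\rm sinc}(\pi n\theta)\,dt. \tag{S13}$$

Since $\theta=O(\tau)$, the substitution $s=4\pi^2n^2\tau$ and dominated convergence give $\mu_n\to0$.

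*Choice of the schedule.* Let $\alpha$ tend pointwise to $1/4$ on $(0,1)$ through $C^1$ schedules with positive derivative. Because ${\rm sinc}(3\pi/2)=-2/(3\pi)$,

$$\mu_2(\alpha)\longrightarrow1+\frac2{3\pi}\big(1-e^{-16\pi^2A}\big)>1.$$

Fix such a schedule $\alpha_0$ with $\mu_2(\alpha_0)>1$.

For the schedule $\alpha_1=1-\tau/A$,

$$1-\mu_n(\alpha_1)=4\pi nA\int_0^1\frac{e^{-4\pi^2n^2A\theta}}\theta\,\sin(\pi n\theta)\,d\theta>0,$$

because the sine is integrated against a positive, strictly decreasing weight. Each function $s\mapsto\mu_n((1-s)\alpha_0+s\alpha_1)$ is thus analytic and not identically $1$. Choose a small $s>0$ outside the countable set where one of these functions equals $1$. The resulting schedule has $\mu_2>1$ and $\mu_n\ne1$ for every $n\ge1$.

*Counting fixed points.* Let $k$ be the largest frequency with $\mu_k>1$. Let $X$ be the Banach space of real, continuous, even, $1/k$-periodic functions of mean zero, and put

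$$O=\{\psi\in X:\ 1/(2\Lambda)<1+\psi<2\Lambda\}.$$

The round commutes with translations and with reflection. Hence $\Psi(\psi)=\mathcal T(1+\psi)-1$ is a compact continuous map from $\overline O$ into $O$, and $I-\Psi$ has degree $1$.

The nonzero eigenvalues of $\Psi'(0)$ are among the $\mu_{jk}$, $j\ge1$, with eigenfunctions $\cos(2\pi jkx)$. None equals $1$. Only $\mu_k$ exceeds $1$, and it is simple. The fixed point $0$ therefore has index $-1$, so $\Psi$ has another fixed point $\psi\ne0$. The translates of $1+\psi$ form the required continuum. ∎
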